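\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\prox}{\mathrm{prox}}
\DeclareMathOperator{\diag}{diag}

\def\ze{\mathbf{0}}
\def\b{\boldsymbol{b}} \def\e{\boldsymbol{e}} \def\h{\boldsymbol{h}}
\def\p{\boldsymbol{p}} \def\q{\boldsymbol{q}} \def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}} \def\w{\boldsymbol{w}} \def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}} \def\z{\boldsymbol{z}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\D{\mathbf{D}}
\def\E{\mathbf{E}} \def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\I{\mathbf{I}}
\def\J{\mathbf{J}} \def\K{\mathbf{K}} \def\L{\mathbf{L}} \def\M{\mathbf{M}}
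\def\N{\mathbf{N}} \def\P{\mathbf{P}} \def\R{\mathbf{R}} \def\S{\mathbf{S}}
\def\V{\mathbf{V}} \def\W{\mathbf{W}}

\begin{document}

\title{A Short Proof of Linear Convergence for Plug-and-Play Algorithms with Kernel Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-Play (PnP) algorithms reconstruct an image by alternating a data-fitting step with a denoiser. Sinha, Kumar, Athalye, and Chaudhury proved that, with a kernel denoiser, the scaled forms of PnP-ISTA and PnP-ADMM are contractive for inpainting, deblurring, and superresolution, and therefore converge linearly. Their proof combines the Perron--Frobenius theorem, the spectral theorem, and a lemma on products of self-adjoint operators. We give a proof by expanding squares. The ISTA operator and the adjoint of the ADMM operator both return a weighted mean of two vectors, the weights being the kernel matrix and its graph Laplacian. One inequality for such means settles both algorithms, whether or not the denoiser is invertible. With one further step, the same computations recover the known bounds on the contraction factor and remove a factor of $1/n$ from the ADMM bound, where $n$ is the number of pixels.
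\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} image denoiser can serve as the regularizer in an iterative reconstruction algorithm. This is the idea of the Plug-and-Play (PnP) method \cite{venkat,sreehari}. In a linear inverse problem, we are given a forward operator $\A\in\Re^{m\times n}$ and noisy measurements $\b\in\Re^m$ of an unknown image, and the fit of a candidate $\x\in\Re^n$ is measured by
\begin{equation*}
f(\x)=\frac12\|\A\x-\b\|_2^2 .
\end{equation*}
Usually $\A$ has a null space, on which the data-fitting step does not contract. An averaging filter such as nonlocal means \cite{buades} does not contract either, because it preserves constant images. The main theorem of Sinha et al.~\cite{sinha} says that a full PnP update contracts nonetheless. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{PnP algorithms}

Let $\W$ be a linear denoiser and $\D$ a diagonal matrix with positive diagonal; both are specified in Sec.~\ref{sec:kd}. We study the scaled algorithms of Gavaskar et al.~\cite{gavaskar}. For a step size $\gamma>0$, \texttt{Sc-PnP-ISTA} is the iteration
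\begin{equation}
\label{eq:ista}
\x_{k+1}=\W\big(\x_k-\gamma\D^{-1}\nabla f(\x_k)\big).
\end{equation}
For a parameter $\rho>0$, \texttt{Sc-PnP-ADMM} is the iteration
\begin{align}
\x_{k+1}&=\prox_{\D,\rho f}(\y_k-\z_k),\nonumber\\
\y_{k+1}&=\W(\x_{k+1}+\z_k),\label{eq:admm}\\
\z_{k+1}&=\z_k+\x_{k+1}-\y_{k+1},\nonumber
\end{align}
where $\prox_{\D,\rho f}(\v)$ minimizes $\frac12(\x-\v)^\top\D(\x-\v)+\rho f(\x)$ over $\x$. The choice $\D=\I$ gives the standard \texttt{PnP-ISTA} and \texttt{PnP-ADMM}.

\subsection{Contributions}

\begin{enumerate}
\item We derive the contractivity of both algorithms \cite[Thms.~3 and~4]{sinha} from one inequality, which is proved by completing a square. No eigenvalues or eigenvectors appear in the argument.

\item The proof makes no distinction between symmetric and nonsymmetric denoisers, or between invertible and singular ones. The singular case of the ADMM theorem is stated without proof in \cite[Remark~3]{sinha}.

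\item We obtain the rate bounds of \cite[Thms.~5--8]{sinha} from a single calculation. It also removes the factor $1/n$ in \cite[Thm.~8]{sinha}, which the authors suspected was unnecessary.
\end{enumerate}

\subsection{Organization}

Sec.~\ref{sec:back} describes the denoisers and the existing proofs, and Sec.~\ref{sec:pnp} computes the update operators. The main theorem is proved in Sec.~\ref{sec:main}. Explicit rates, which that proof does not need, are the subject of Sec.~\ref{sec:rate}.

\subsection{Notation}

The vector $\e\in\Re^n$ has all entries equal to one, and $\|\cdot\|_2$ is the Euclidean norm or its operator norm. For a symmetric positive semidefinite $\M$, we write $\|\x\|_\M^2=\x^\top\M\x$. We work with the inner product $\inner{\x}{\y}_\D=\x^\top\D\y$. For any $n\times n$ matrix $\M$, the corresponding operator norm and adjoint are $\|\M\|_\D$ and $\M^*$. Thus $\|\M^*\|_\D=\|\M\|_\D$, and $\M^*=\M$ exactly when $\D\M$ is symmetric. Since the unit sphere is compact, $\|\M\|_\D<1$ holds as soon as $\|\M\v\|_\D<\|\v\|_\D$ for every $\v\neq\ze$.

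\section{Background}
\label{sec:back}

\subsection{Kernel denoiser}
\label{sec:kd}

A kernel denoiser averages pixels according to a matrix $\K$ of pairwise affinities:
\begin{equation*}
\W=\D^{-1}\K,\qquad \D=\diag(\K\e).
\end{equation*}
We assume the following throughout.

\begin{assumption}
\label{as:K}
The matrix $\K$ is symmetric and positive semidefinite, its entries are nonnegative, and its row sums $\D_{ii}$ are at least $1$. It is irreducible, that is, the graph joining $i$ and $j$ whenever $\K_{ij}>0$ is connected.
\end{assumption}

This includes both classes treated in \cite{sinha}. The kernel denoisers there have $\K_{ii}=1$, which forces $\D_{ii}\geq1$. The symmetric denoisers are the case $\K=\W$ and $\D=\I$.

Let $\L=\D-\K$ be the graph Laplacian. Expanding the right side verifies the classical identity \cite{chung}
\begin{equation}
\label{eq:lap}
\x^\top\L\x=\frac12\sum_{i,j}\K_{ij}(x_i-x_j)^2 .
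\end{equation}
Hence $\D=\K+\L$ is a sum of two positive semidefinite matrices.

\subsection{Prior work}
\label{sec:prior}

Athalye et al.~\cite{athalye} proved contractivity for symmetric denoisers, and for kernel denoisers in the case of inpainting. Sinha et al.~\cite{sinha} reached deblurring and superresolution with kernel denoisers by passing to the scaled algorithms. Both papers rely on a product lemma: if two self-adjoint operators have spectra in $(-1,1]$ and share no nonzero fixed vector, then their product has norm less than one. The lemma is proved through the spectral theorem. To apply it, one finds the spectrum and the fixed space of each factor, using similarity transformations and the Perron--Frobenius theorem.

The ADMM operator is not presented as such a product. It is written as the average of the identity and a product of two reflected operators, and the lemma is applied to the latter. This is why \cite[Thm.~4]{sinha} assumes that $\W$ is invertible. Singular symmetric denoisers are handled in \cite[Thm.~2]{athalye} by a separate case analysis on the eigenspaces of $\W$.

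Recent work of Mukherjee et al.~\cite{mukherjee} on trainable symmetric denoisers again uses the product lemma and Perron--Frobenius theory. Banerjee and Chaudhury \cite{banerjee} study a different question, the spectral radius of the unscaled operators for nonsymmetric denoisers.

\section{PnP with Kernel Denoisers}
\label{sec:pnp}

Both algorithms are affine iterations. To write down their linear parts, put
\begin{equation*}
\E=\D^{-1}\A^\top\!\A,\qquad
\C=(\I+\rho\E)^{-1}=(\D+\rho\A^\top\!\A)^{-1}\D .
\end{equation*}
The matrices $\D\W$, $\D\E$, and $\D\C$ are symmetric, so $\W$, $\E$, and $\C$ are self-adjoint. The linear part of \eqref{eq:ista} is
\begin{equation*}
\P_s=\W(\I-\gamma\E).
\end{equation*}

In \eqref{eq:admm}, the optimality condition gives $\prox_{\D,\rho f}(\v)=\C\v+\h$, where $\h=\rho\,\C\D^{-1}\A^\top\b$. For $k\geq1$, let $\u_k=\x_k+\z_{k-1}$ be the input to the denoiser. Then
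\begin{equation}
\label{eq:u}
\y_k=\W\u_k,\qquad \z_k=(\I-\W)\u_k,\qquad \u_{k+1}=\C\y_k+(\I-\C)\z_k+\h .
\end{equation}
Thus $\u_{k+1}=\R_s\u_k+\h$, where
\begin{equation}
\label{eq:R}
\R_s=\C\W+(\I-\C)(\I-\W),\qquad \R_s^*=\W\C+(\I-\W)(\I-\C).
\end{equation}
Multiplying out shows that this is the operator $\R_s=\frac12(\I+\J_s)$ of \cite{sinha}, where $\J_s=(2\C-\I)(2\W-\I)$. When $\C$ and $\W$ are replaced by orthogonal projections, \eqref{eq:R} is a known form of the Douglas--Rachford operator and its adjoint \cite[Sec.~3]{friedrichs}.

\section{Linear Convergence of PnP}
\label{sec:main}

It suffices to prove $\|\P_s\|_\D<1$ and $\|\R_s\|_\D<1$. The contraction mapping theorem then shows that, from any initialization, $\x_k$ in \eqref{eq:ista} and $\u_k$ in \eqref{eq:u} approach their unique fixed points at a geometric rate. The ADMM variables $\y_k$, $\z_k$, and $\x_{k+1}$ are affine functions of $\u_k$ and inherit this rate.

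From here on, we assume two properties of the forward operator.

\begin{assumption}
\label{as:A}
$\A\e\neq\ze$ and $\|\A\|_2\leq1$.
\end{assumption}

These hold in the three problems of \cite{athalye,sinha}. In inpainting, $\A$ is a nonzero diagonal matrix with entries in $\{0,1\}$. In deblurring, $\A=\B$ is circular convolution with a nonnegative normalized kernel. This is a convex combination of shifts, so $\B\e=\e$ and $\|\B\|_2\leq1$. In superresolution, $\A=\S\B$, where $\S$ keeps a nonempty set of pixels, so $\A\e=\S\e\neq\ze$ and $\|\A\|_2\leq\|\B\|_2$.

\begin{proposition}
\label{prop:pos}
If $\x\neq\ze$, then $\|\x\|_\L$ and $\|\A\x\|_2$ are not both zero.
\end{proposition}

\begin{proof}
If $\|\x\|_\L=0$, then $\x$ is a multiple of $\e$, by \eqref{eq:lap} and connectedness. Now use $\A\e\neq\ze$.
\end{proof}

The key observation is that $\W\p+(\I-\W)\q=(\K+\L)^{-1}(\K\p+\L\q)$ is the mean of $\p$ and $\q$ with weights $\K$ and $\L$. The next lemma expresses the fact that the variance about this mean is nonnegative.

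\begin{lemma}
\label{lem:mean}
For all $\p,\q\in\Re^n$,
\begin{equation*}
\|\W\p+(\I-\W)\q\|_\D^2\leq\|\p\|_\D^2+\|\q\|_\D^2-\|\p\|_\L^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\w=\W\p+(\I-\W)\q$. Since $\K\p+\L\q=\D\w$ and $\K+\L=\D$,
\begin{equation*}
0\leq\|\p-\w\|_\K^2+\|\q-\w\|_\L^2=\|\p\|_\K^2+\|\q\|_\L^2-\|\w\|_\D^2 .
\end{equation*}
Finally, $\|\p\|_\K^2=\|\p\|_\D^2-\|\p\|_\L^2$ and $\|\q\|_\L^2\leq\|\q\|_\D^2$.
\end{proof}

Each algorithm corresponds to one choice of $\p$ and $\q$.

\begin{theorem}
\label{thm:ista}
Under Assumptions~\ref{as:K} and~\ref{as:A}, $\|\P_s\|_\D<1$ for every $\gamma\in(0,2)$. In particular, \texttt{Sc-PnP-ISTA} converges linearly for inpainting, deblurring, and superresolution.
\end{theorem}

\begin{proof}
Given $\v\neq\ze$, take $\p=\v-\gamma\E\v$ and $\q=\ze$. Since $\D_{ii}\geq1$ and $\|\A\|_2\leq1$,
\begin{equation}
\label{eq:grad}
\|\p\|_\D^2=\|\v\|_\D^2-2\gamma\|\A\v\|_2^2+\gamma^2\|\D^{-\frac12}\A^\top\!\A\v\|_2^2
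\leq\|\v\|_\D^2-\gamma(2-\gamma)\|\A\v\|_2^2 .
\end{equation}
As $\P_s\v=\W\p$, Lemma~\ref{lem:mean} gives
\begin{equation*}
\|\P_s\v\|_\D^2\leq\|\v\|_\D^2-\gamma(2-\gamma)\|\A\v\|_2^2-\|\p\|_\L^2<\|\v\|_\D^2 .
\end{equation*}
The last inequality follows from Prop.~\ref{prop:pos}, because $\p=\v$ when $\A\v=\ze$.
\end{proof}

\begin{theorem}
\label{thm:admm}
Under Assumptions~\ref{as:K} and~\ref{as:A}, $\|\R_s\|_\D<1$ for every $\rho>0$. In particular, \texttt{Sc-PnP-ADMM} converges linearly for inpainting, deblurring, and superresolution.
\end{theorem}

\begin{proof}
Given $\v\neq\ze$, take $\p=\C\v\neq\ze$ and $\q=\v-\p=\rho\E\p$, so that $\inner{\p}{\q}_\D=\rho\|\A\p\|_2^2$. By \eqref{eq:R}, $\R_s^*\v=\W\p+(\I-\W)\q$. Lemma~\ref{lem:mean} and Prop.~\ref{prop:pos} give
\begin{equation*}
\|\R_s^*\v\|_\D^2\leq\|\p\|_\D^2+\|\q\|_\D^2-\|\p\|_\L^2
=\|\v\|_\D^2-2\rho\|\A\p\|_2^2-\|\p\|_\L^2<\|\v\|_\D^2 .
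\end{equation*}
Hence $\|\R_s\|_\D=\|\R_s^*\|_\D<1$.
\end{proof}

This completes the proof of the main theorem of \cite{sinha}.

\begin{remark}
The individual devices are classical. Completing a square with matrix weights is familiar from the parallel addition of matrices \cite{anderson}. Inequality \eqref{eq:grad} is the usual estimate for a gradient step \cite{bauschke}, and $\inner{\p}{\q}_\D\geq0$ is the monotonicity used in the analysis of Douglas--Rachford splitting \cite{lions}. Prop.~\ref{prop:pos} is a quadratic-form version of the restricted nullity property of \cite{sinha}, and the last step for ISTA is the same dichotomy as in the product lemma. The simplification comes from reading both updates as means for the splitting $\D=\K+\L$, which makes the spectra of the factors and the reflected operators unnecessary.
\end{remark}

\begin{remark}
Thm.~\ref{thm:admm} cannot be obtained in full by showing $\|\J_s\|_\D<1$. Take $n\geq2$, $\K=\e\e^\top$, and the uniform blur $\A=\e\e^\top/n$. Both assumptions hold, but every $\v$ with $\e^\top\v=0$ has $\W\v=\ze$ and $\C\v=\v$, so that $\J_s\v=-\v$.
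\end{remark}

\begin{remark}
Irreducibility and $\A\e\neq\ze$ were used only in Prop.~\ref{prop:pos}. They can be replaced by the restricted nullity property itself, namely that $\W\x=\x$ and $\A\x=\ze$ imply $\x=\ze$. Indeed, by \eqref{eq:lap}, $\|\x\|_\L=0$ gives $x_i=x_j$ whenever $\K_{ij}>0$, and hence $\W\x=\x$.
\end{remark}

\section{Contraction Factor}
\label{sec:rate}

The explicit bounds in \cite{sinha} are stated in terms of the eigenvalues of $\W$, which we now need for the first time. Let $n\geq2$. Since $\W$ is self-adjoint and $\inner{\x}{\W\x}_\D=\|\x\|_\K^2=\|\x\|_\D^2-\|\x\|_\L^2$, identity \eqref{eq:lap} shows that its eigenvalues satisfy $1=\lambda_1>\lambda_2\geq\cdots\geq\lambda_n\geq0$. A unit eigenvector for $\lambda_1$ is $\hat\e=\e/\|\e\|_\D$. Put
\begin{equation*}
\zeta_*=\max_{i\geq2}|2\lambda_i-1|,\qquad d=\min_i\D_{ii}\geq1,\qquad
\nu=\|\A\hat\e\|_2^2=\frac{\|\A\e\|_2^2}{\mathrm{trace}(\D)} .
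\end{equation*}

\subsection{Contraction factor for ISTA and ADMM}

\begin{theorem}
\label{thm:rate}
Under Assumptions~\ref{as:K} and~\ref{as:A}, for $\gamma\in(0,2)$ and $\rho>0$,
\begin{align}
\|\P_s\|_\D^2&\leq1-(1-\lambda_2^2)\,\gamma(2-\gamma)\,\nu,\label{eq:rateP}\\
\|\J_s\|_\D^2&\leq1-(1-\zeta_*^2)\,\frac{4\rho}{(1+\rho/d)^2}\,\nu.\label{eq:rateJ}
\end{align}
\end{theorem}

\begin{proof}
Let $(\M,\N,t,c)$ be either
\begin{equation*}
\big(\W,\ \I-\gamma\E,\ \lambda_2,\ \gamma(2-\gamma)\big)\quad\text{or}\quad
\big(2\W-\I,\ 2\C-\I,\ \zeta_*,\ 4\rho/(1+\rho/d)^2\big),
\end{equation*}
so that $\M\N$ is $\P_s$ or $\J_s^*$, respectively. In both cases,
\begin{equation}
\label{eq:N}
\forall\,\v\in\Re^n:\quad\|\N\v\|_\D^2\leq\|\v\|_\D^2-c\,\|\A\v\|_2^2 .
\end{equation}
In the first case, this is \eqref{eq:grad}. In the second, split $\v=\p+\q$ as in the proof of Thm.~\ref{thm:admm}. Then \eqref{eq:N} follows from
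\begin{align*}
\|\N\v\|_\D^2&=\|\p-\q\|_\D^2=\|\v\|_\D^2-4\rho\|\A\p\|_2^2,\\
\|\A\v\|_2&=\|(\I+\rho\A\D^{-1}\A^\top)\A\p\|_2\leq(1+\rho/d)\|\A\p\|_2 .
\end{align*}

The remaining step is the argument of \cite[Lemma~2]{sinha}, which we repeat. The self-adjoint operator $\M$ fixes $\hat\e$, and its other eigenvalues have modulus at most $t\leq1$. Expanding $\x$ in an orthonormal eigenbasis gives
\begin{equation*}
\|\M\x\|_\D^2\leq t^2\|\x\|_\D^2+(1-t^2)\inner{\hat\e}{\x}_\D^2 .
\end{equation*}
Take $\x=\N\v$ with $\|\v\|_\D=1$. By \eqref{eq:N}, we have $\|\x\|_\D\leq1$ and
\begin{equation*}
\inner{\hat\e}{\x}_\D^2=\inner{\N\hat\e}{\v}_\D^2\leq\|\N\hat\e\|_\D^2\leq1-c\nu .
\end{equation*}
Therefore $\|\M\N\|_\D^2\leq1-(1-t^2)c\nu$.
\end{proof}

Since $\|\R_s\|_\D\leq\frac12(1+\|\J_s\|_\D)$, the bound \eqref{eq:rateJ} gives an explicit ADMM rate when $\W$ is invertible. For singular $\W$ we have $\zeta_*=1$, and strict contraction comes from Thm.~\ref{thm:admm} instead.

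\subsection{Discussion}

Let $\mu$ be the fraction of pixels observed in inpainting or sampled in superresolution, and let $\mu=1$ for deblurring. Then $\|\A\e\|_2^2=\mu n$, so $\nu\geq\mu/\|\D\|_2$. The four rate theorems of \cite{sinha} follow by substitution.

\begin{enumerate}
\item Replacing $\nu$ by $\mu/\|\D\|_2$ in \eqref{eq:rateP} gives \cite[Thm.~5]{sinha}.

\item For a symmetric denoiser, $d=1$ and $\nu=\mu$. Then \eqref{eq:rateJ} is \cite[Thm.~6]{sinha}, extended to superresolution.

\item Let $\theta=\max_i|\D_{ii}-\rho|/(\D_{ii}+\rho)$. Then $1-\theta^2\leq4\rho d/(d+\rho)^2\leq4\rho/(1+\rho/d)^2$, and \eqref{eq:rateJ} gives
\begin{equation*}
\|\J_s\|_\D^2\leq1-(1-\zeta_*^2)(1-\theta^2)\frac{\mu}{\|\D\|_2},
\end{equation*}
which is the inpainting bound of \cite[Thm.~7]{sinha}. The definition of $\theta$ is printed there without the absolute value. We include it because the proof there needs $\theta^2$ to bound the squared ratios; the two definitions agree for $\rho\leq d$.

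\item For all three problems, \eqref{eq:rateJ} and $d\geq1$ give
\begin{equation*}
\|\J_s\|_\D^2\leq1-(1-\zeta_*^2)\,\frac{4\rho}{(1+\rho)^2}\cdot\frac{\mu}{\|\D\|_2}.
\end{equation*}
In \cite[Thm.~8]{sinha}, the last factor is $\mu/(n\|\D\|_2^2)$. The guaranteed value of $1-\|\J_s\|_\D^2$ is thus multiplied by $n\|\D\|_2$.
\end{enumerate}

\section{Conclusion}

We deduced the linear convergence of scaled PnP-ISTA and PnP-ADMM from one inequality for matrix-weighted means. The ISTA operator and the adjoint of the ADMM operator each reduce the squared $\D$-norm by at least a data term plus a Laplacian term. Both terms vanish only for a constant image in the null space of the forward operator, and that image is zero. Eigenvalues are needed only to express the rate through the spectral gap. The argument depends on the data step and the denoiser being self-adjoint in the same inner product, so it does not address the unscaled algorithms with a nonsymmetric denoiser.

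\end{document}
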